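# Model-free exact tracking at a prescribed time for linear systems with matched nonlinearities: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the output of an unknown system can be brought exactly to a reference value at a prescribed time, with bounded input, against every bounded disturbance. The systems are linear and time-invariant, up to a nonlinear term in the input channel that has the high-gain property of funnel control. They may be underactuated, non-minimum phase and without relative degree, and the disturbance may be unmatched. We prove that the task is solvable if, and only if, the system is output controllable and, for each $i$, the columns of the first $i$ Markov parameters of the disturbance lie in the span of those of the input. In that case one controller, which knows only the final time and the numbers of inputs and outputs, solves it. It uses exact error samples that accumulate at the final time and, in the nonlinear case, an auxiliary output of relative degree one. Otherwise no causal controller succeeds, even if it knows the model and the state. For linear systems we also find the fastest power rate at which the input can vanish. The transient is not prescribed, which is impossible in this class.

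## 1 Introduction

In a docking maneuver, or when two vehicles are coupled, what counts is the error at one instant. It must be zero at a time $T$ fixed in advance, although the dynamics are poorly known and disturbances act until contact.

Funnel control [2, 8] keeps the tracking error of an unknown system between prescribed bounds. By letting these bounds meet at $t=T$, Lanza [9] obtained a model-free controller with bounded input for which the error and its first $r-1$ derivatives vanish at $T$. His systems have as many inputs as outputs, a known strict relative degree $r$, and bounded-input bounded-output internal dynamics. The time-varying gains of [17] likewise presuppose a normal form. Other work on funnel control dispenses with output derivatives [15] or admits partly known unstable internal dynamics [1], but it retains the relative degree and is not exact in finite time. For general linear systems, prescribed-time controllers such as the recent ones in [18, 19] are computed from the system matrices; see [3] for a review. Controllers that learn from short test inputs along a single trajectory [11, 13] use the full state and give approximate guarantees.

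For a known model the question belongs to the theory of pursuit games. Pontryagin's first method [14] requires that the effect of the disturbance on the final output can be cancelled instant by instant. Responses with a lag relax this requirement [4, 5]. For a scalar miss distance, an exact criterion for point capture is given in [6].

The structural assumptions in [9] are inherited from tracking on an interval. We determine what the terminal objective itself requires. Consider a linear system $(A,B,C)$ with disturbance matrix $E$, whose input channel may contain any nonlinearity admitted in [9]. Theorem 3.1 shows that the objective can be met precisely when the system is output controllable and

$$\operatorname{im}[CE,\dots,CA^{i-1}E]\subseteq\operatorname{im}[CB,\dots,CA^{i-1}B]\quad\text{for all } i.$$

Conditions of this kind are natural in pursuit theory. Our main contribution is that **the same condition is sufficient when the system is unknown**, including its state dimension and the size of the disturbance. A linear system is controlled from error samples alone. A nonlinear one needs in addition a measured output of relative degree one, as is available in [9]. We know of no earlier model-free controller that is exact on such a class under persistent disturbances.

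The difficulty is the following. With time $\tau$ to go, the set of achievable output corrections has axes of lengths $\tau,\tau^2,\dots$ in unknown directions. This seems to call for an ever more precise model, which the disturbance makes unobtainable. Under the above condition, however, the estimation errors fit into a fixed multiple of that set. Moreover, the equation solved by our controller is unchanged by any rescaling of the output. The controller therefore acts as if it knew the axes.

Several ingredients are classical: the zero-effort miss of guidance theory, cf. [6], the small-time scaling of linear systems [16], test inputs [13], and switching after a failed test [10, 12]. Our inner loop is the funnel controller of [2], with a boundary that closes at $T$ as in [9].

**Nomenclature.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbf e_\ell$ is the $\ell$-th unit vector, and $\|g\|_{\mathcal C^N}=\max_{i\le N}\|g^{(i)}\|_\infty$.

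## 2 Control objective, system class, feedback law

We study systems

$$\dot x(t)=Ax(t)+Bf\big(d(t),\mathbf T(x)(t),u(t)\big)+Ed(t),\qquad y(t)=Cx(t),\tag{1}$$

with continuous initial history $x|_{[-\sigma,0]}=x^0$, $\sigma\ge0$, and their linear special case

$$\dot x(t)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t),\qquad x(0)=x^0.\tag{2}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $d(t)\in\mathbb R^q$. We assume $\operatorname{rank}C=p$ throughout. Only $m$ and $p$ are known to the controller, and $p>m$ is allowed.

### 2.1 Control objective

Let $T>0$, $y_{\rm ref}\in\mathcal C^\infty([0,T];\mathbb R^p)$ and $e=y-y_{\rm ref}$. The closed loop is to have a Carathéodory solution, and every maximal solution is to exist on $[0,T)$ and satisfy

$$u\in\mathcal L^\infty([0,T);\mathbb R^m),\qquad x\in\mathcal L^\infty([0,T);\mathbb R^n),\qquad \lim_{t\to T}e(t)=0.\tag{3}$$

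Velocities that must match at $T$ are listed among the outputs. A control law is *causal* if $u(t)$ depends only on the system, $x^0$, $y_{\rm ref}$, and the restrictions of $x$ and $d$ to $[0,t]$. Our negative results hold for all such laws.

### 2.2 System class

The first two definitions are from [2, 9].

**Definition 2.1.** A continuous $f:\mathbb R^q\times\mathbb R^{q'}\times\mathbb R^m\to\mathbb R^m$ has the *high-gain property* if there is $\vartheta\in(0,1)$ such that, for each nonempty compact $\mathcal K\subset\mathbb R^q\times\mathbb R^{q'}$, the continuous function

$$\chi(s)=\min\{\langle v,f(\xi,\xi',-sv)\rangle \mid (\xi,\xi')\in\mathcal K,\ \vartheta\le\|v\|\le1\},\qquad s\in\mathbb R,$$

is unbounded from above.

**Definition 2.2.** An operator $\mathbf T:\mathcal C([-\sigma,\infty);\mathbb R^n)\to\mathcal L^\infty_{\rm loc}([0,\infty);\mathbb R^{q'})$ is of class $\mathcal T$ if it is causal, maps uniformly bounded sets to uniformly bounded sets, and is locally Lipschitz. The last property means the following. For every $t\ge0$ and every continuous $\xi$ on $[-\sigma,t]$ there are $\Delta,\delta,c>0$ such that any two continuations $\xi_1,\xi_2$ that stay within $\delta$ of $\xi(t)$ on $[t,t+\Delta]$ satisfy $\|\mathbf T(\xi_1)-\mathbf T(\xi_2)\|_\infty\le c\|\xi_1-\xi_2\|_\infty$ on that interval.

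**Definition 2.3.** System (1) belongs to $\mathcal S^{m,p}$ if $f$ has the high-gain property, $\mathbf T\in\mathcal T$, and an auxiliary output $y_c=Sx$ with $SB=I_m$ is measured. The matrix $S$ need not be known.

**Remark 2.4.** The problem of [9] is a special case. For a system of order $r$ from that paper, let $x$ collect the tracking error and its first $r-1$ derivatives. Shift the argument of the operator by the reference, and append the $r$-th derivative of the reference to $d$. This gives (1) with a chain of integrators $(A,B)$, $C=I$, $\operatorname{im}E\subseteq\operatorname{im}B$ and $S=B^\top$.

**Definition 2.5.** For $i\ge1$ let

$$\mathcal U_i=\operatorname{im}[CB,\dots,CA^{i-1}B],\qquad \mathcal D_i=\operatorname{im}[CE,\dots,CA^{i-1}E],$$

and let $\mathcal U_i=\mathcal D_i=\{0\}$ for $i\le0$. The system is *output controllable* if $\mathcal U_n=\mathbb R^p$. Its *index* $\rho$ and its *lag* $\nu$ are then

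$$\rho=\min\{i\mid\mathcal U_i=\mathbb R^p\},\qquad \nu=\inf\{l\in\mathbb Z\mid \mathcal D_i\subseteq\mathcal U_{i+l}\text{ for all }i\}.$$

We have $\rho\le n$ and $\nu\le\rho-1$. The value $\nu=-\infty$ occurs exactly when all $\mathcal D_i$ are trivial.

### 2.3 Feedback law

We first define a sampled-data law that generates a signal $w$. Its parameters are an exponent $a\ge0$ and an order $N\in\mathbb N$.

Let $\tau_k=2^{-k}T$ and $t_k=T-\tau_k$. *Stage* $k\ge0$ is the interval $[t_k,t_{k+1})$. The controller stores a counter $j_k$ and a gain $U_k$, with $j_0=U_0=1$, and uses the amplitude $\beta_k=2^{-ak}U_k$. Put

$$P=m(N+1),\qquad h_k=\frac{\tau_k}{4(P+N)},\qquad s_i=t_k+2ih_k.$$

The stage consists of the alternating slots $J_0,I_1,J_1,\dots,I_{P+N}$, where $J_i=[s_i,s_i+h_k)$ and $I_i=[s_i-h_k,s_i)$. We suppress their dependence on $k$.

**(C1) Prediction.** On every $J_i$ set $w=0$. For $0\le i\le P$, sample $e$ at $s_i+lh_k/N$, $l=1,\dots,N$. Let $\hat z_i$ be the value at $T$ of the polynomial of degree less than $N$ through these samples.

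**(C2) Probing.** For $1\le i\le P$ write $i-1=(\ell-1)(N+1)+\kappa$ with $1\le\ell\le m$ and $0\le\kappa\le N$. On $I_i$ set

$$w=\beta_kb_\kappa\mathbf e_\ell,\qquad b_\kappa=(-1)^\kappa2^{-N}\binom N\kappa .$$

Let $\pi_\ell$ be the $\mathbb R^p$-valued polynomial of degree at most $N$ with $\pi_\ell(i)=(\hat z_i-\hat z_{i-1})/b_\kappa$ for the $N+1$ indices $i$ that belong to $\ell$. Define

$$\hat W_i=[\pi_1(i),\dots,\pi_m(i)],\qquad \hat W=[\hat W_{P+1},\dots,\hat W_{P+N}]\in\mathbb R^{p\times mN}.$$

**(C3) Correction.** The stage is *accepted* if there is $v=(v_1,\dots,v_N)\in(\mathbb R^m)^N$ with

$$\hat Wv=-\hat z_P,\qquad\|v\|\le1.\tag{4}$$

In this case take the solution of least norm and set $w=\beta_kv_l$ on $I_{P+l}$. Otherwise the stage is *rejected*, and $w=0$ until it ends.

**(C4) Adaptation.** After an accepted stage, counter and gain are unchanged. After a rejected stage, $j_{k+1}=j_k+1$ and $U_{k+1}=j_{k+1}U_k$.

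We call this the law of *fixed order*. The *order-free* law differs in two respects. In stage $k$ it uses the order $N=N(j_k)$, where $N(\cdot)$ is the sequence $1,1,2,1,2,3,\dots$, in which each positive integer occurs infinitely often. After a rejection it sets

$$U_{k+1}=j_{k+1}\,2^{(k+1)j_{k+1}}\,U_k.\tag{5}$$

For the linear system (2) we apply $u=w$. For (1) we add a funnel controller with $\varphi(t)=\mathrm e^{1/(T-t)}$ and $\Theta(s)=s\sin s$:

$$e_c(t)=\varphi(t)\Big(y_c(t)-y_c(0)-\int_0^tw(s)\,\mathrm ds\Big),\qquad u(t)=\Theta\Big(\frac1{1-\|e_c(t)\|^2}\Big)e_c(t).\tag{6}$$

Solutions of this closed loop are understood to satisfy $\|e_c(t)\|<1$.

**Remark 2.6.** The parts of the law have the following roles.

i) The vector $\hat z_i$ estimates the *zero-effort miss*, that is, the final error that would result if input and disturbance were zero from now on. The matrix $\hat W$ estimates how the last $N$ pulses change it.

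ii) The weights $b_\kappa$ annihilate polynomials of degree less than $N$. Each probe therefore has a visible effect, while their total effect on the miss is negligible.

iii) By construction $\|w\|\le\beta_k$ in stage $k$. The exponent $a$ sets the rate at which $w$ is to vanish, and $a=0$ asks for boundedness only.

## 3 Main result

The first theorem decides when (3) can be achieved. It also shows that knowledge of the system does not enlarge the set of solvable cases.

**Theorem 3.1.** *Let (1) belong to $\mathcal S^{m,p}$, let $T>0$ and $y_{\rm ref}\in\mathcal C^\infty([0,T];\mathbb R^p)$, and consider the condition*

$$\mathcal U_n=\mathbb R^p\qquad\text{and}\qquad\mathcal D_i\subseteq\mathcal U_i\ \text{ for }i=1,\dots,n.\tag{7}$$

i) *If (7) holds, then the order-free law with $a=0$, combined with (6), achieves (3) for every $x^0$ and every $d\in\mathcal L^\infty$.*

ii) *If (7) fails, then for every causal control law and every $L>0$ there are $x^0$ and $d$ with $\|d\|_\infty\le L$ for which (3) is not achieved.*

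For linear systems no auxiliary output is needed, and the size of the input can be determined.

**Theorem 3.2.** *Let (2) be output controllable, with index $\rho$ and lag $\nu$. Let $a,\mu,L,L_0\ge0$ with $a\le\mu-\nu$. Apply $u=w$, and suppose that the measurable, locally bounded disturbance satisfies*

$$\|d(t)\|\le(T-t)^\mu\Big(L+L_0\max_{s\in[0,t]}\|x(s)\|\Big),\qquad t\in[0,T).\tag{8}$$

i) *The law of fixed order $N\ge\rho+a$ achieves (3). For each $\varepsilon>0$ there is $K$, independent of $x^0$, $L$, $d$ and $y_{\rm ref}$, such that*

$$\|u(t)\|\le K\big(1+\|x^0\|+L+\|y_{\rm ref}\|_{\mathcal C^N}\big)^{1+\varepsilon}(T-t)^a.$$

ii) *The order-free law achieves (3), and $\sup_{t<T}\|u(t)\|/(T-t)^a<\infty$.*

*Both assertions persist if a measurable term $\delta_1(t)$ is added to $\dot x(t)$ and $e+\delta_2$ is sampled instead of $e$, provided $\|\delta_1(t)\|,\|\delta_2(t)\|\le L(T-t)^{\rho+a}$.*

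**Theorem 3.3.** *Let (2) be output controllable with lag $\nu>-\infty$, and let $\mu\ge0$. There is $\gamma>0$ with the following property. Fix $x^0$, $y_{\rm ref}$ and $L>0$. Suppose that a causal control law yields $u\in\mathcal L^1([0,T);\mathbb R^m)$ and $e(T)=0$ whenever $\|d(t)\|\le L(T-t)^\mu$. Then for one such disturbance*

$$\int_{T-\tau}^T\|u(t)\|\,\mathrm dt\ge\gamma L\,\tau^{\mu-\nu+1}\qquad\text{for all small }\tau>0.\tag{9}$$

*In particular, no such law exists if $\mu\le\nu-1$, and none guarantees $u(t)=O((T-t)^a)$ with $a>\mu-\nu$.*

All proofs are given in the appendix.

**Remark 3.4.** For output controllable linear systems and bounded disturbances there are thus two cases. If $\nu\le0$, a bounded input computed from error samples suffices. If $\nu\ge1$, even a controller that sees the model, the state and the present disturbance cannot guarantee exactness with an integrable input. When $0\le\mu-\nu<\infty$, the bound in Theorem 3.2 i) with $a=\mu-\nu$ has the best possible exponent in $T-t$. Its growth for large $L$ is optimal up to the factor $L^\varepsilon$.

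**Remark 3.5.** The system is not identified, and in general it cannot be. For $E=B$ the identity $B(u+d)=2B\big(u+\tfrac12(d-u)\big)$ shows that the gains $B$ and $2B$ explain the same data.

**Remark 3.6.** We point out the limits of the results.

i) Unlike [9], we do not prescribe the transient. Section 4.2 shows that this is impossible in the present class. Nothing is claimed for $t>T$.

ii) The input of the order-free law is bounded along each solution. We do not claim that this bound is uniform over bounded sets of disturbances.

iii) Exactness is claimed only for measurement errors that vanish fast enough at $T$. For errors of known size $\delta\le T^N$, use the law of fixed order $N\ge\rho$ with $a=0$ on a linear system satisfying (7), and set $u=0$ from the last $t_k$ with $\tau_k\ge\delta^{1/N}$. Up to that time the errors are admissible in Theorem 3.2. Comparison with an error-free continuation shows that, for $d\in\mathcal L^\infty$, the input is bounded uniformly in $\delta$ and $\|e(T)\|=O(\delta^{1/N})$.

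## 4 Examples

We evaluate the criterion by hand in two cases.

### 4.1 Docking without a radial thruster

The Clohessy–Wiltshire model is controlled in [9] with one thruster per axis. Consider its in-plane part, with unknown orbital rate $\Omega>0$ and along-track thrust only:

$$\dot x_1=x_3,\quad\dot x_2=x_4,\quad\dot x_3=3\Omega^2x_1+2\Omega x_4+d_{\rm r},\quad\dot x_4=-2\Omega x_3+u+d_{\rm a}.$$

Soft docking means $x(T)=0$, so $C=I_4$. We have

$$B=\mathbf e_4,\quad AB=\mathbf e_2+2\Omega\mathbf e_3,\quad A^2B=2\Omega\mathbf e_1-4\Omega^2\mathbf e_4,\quad A^3B=-4\Omega^2\mathbf e_2-2\Omega^3\mathbf e_3,$$

and hence $\rho=4$.

The along-track disturbance $d_{\rm a}$ has lag $0$. If $d_{\rm r}=0$, a single thruster therefore docks the spacecraft exactly under any bounded drag. By Theorem 3.1 with $y_c=x_4$, this remains true for an unknown thruster characteristic with the high-gain property.

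The radial disturbance has lag $3$, since $\mathbf e_3\notin\mathcal U_3$. For radial disturbances of size $O((T-t)^\mu)$, exact docking with bounded thrust can be guaranteed if, and only if, $\mu\ge3$.

### 4.2 Exactness without a funnel

Consider

$$\dot x_1=u,\qquad\dot x_2=x_3,\qquad\dot x_3=u+d,\qquad y=(x_1,x_2).$$

Here $\mathcal D_1=\{0\}$ and $\mathcal U_2=\mathbb R^2$, so (7) holds although the disturbance is unmatched. The vectors $C\mathrm e^{As}B=(1,s)^\top$ and $C\mathrm e^{As}E=(0,s)^\top$ are independent for $s>0$, so instantaneous cancellation in Pontryagin's sense is impossible.

For $x^0=0$ and $d\equiv L$, every input gives $y_2(t)-\int_0^ty_1(s)\,\mathrm ds=Lt^2/2$. Hence no bounded funnel chosen independently of $L$ can contain the output. Nevertheless, Theorem 3.2 yields $y(T)=0$ with bounded input.

## 5 Conclusion

For linear systems with matched high-gain nonlinearities, exact tracking at a prescribed time is governed by condition (7). Relative degree, minimum phase and full actuation are not required. Whenever a causal controller can solve the problem, one model-free controller solves it from error samples and, in the nonlinear case, an auxiliary output of relative degree one. General nonlinear unactuated dynamics and prescribed input bounds are not covered.

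## Appendix: Proofs

### Proof of Theorem 3.2

We include $\delta_1$ and $\delta_2$ from the start. On each slot the input is a constant fixed by earlier samples, so there is a unique solution on $[0,T)$.

Fix an integer $N\ge\rho+a$; in case i) it is the order of the controller. If $\nu=-\infty$, replace $\nu$ by an integer not exceeding $\mu-a$. The letter $c$ denotes varying positive constants that depend only on $A,B,C,E,T,N,a,\mu,L_0$. Put

$$M=1+\|x^0\|+L+\|y_{\rm ref}\|_{\mathcal C^N},\qquad R_k=M+U_k/j_k.$$

The zero-effort miss $z(t)=C\mathrm e^{A(T-t)}x(t)-y_{\rm ref}(T)$ satisfies

$$\dot z(t)=C\mathrm e^{A(T-t)}\big(Bw(t)+Ed(t)+\delta_1(t)\big).\tag{10}$$

There are seven steps. Steps two to four apply to any stage of order $N$, for either law.

*Step one.* We show that, for both laws and all $k$,

$$\tau_k\le T/j_k,\qquad\max_{[0,t_{k+1}]}\|x\|\le cR_k.\tag{11}$$

The first bound follows from $j_k\le k+1\le2^k$. Consider the stages $i\le k$. Those with $j_i<j_k$ have $U_i\le U_k/j_k$. Those with $j_i=j_k$ have $i\ge j_k-1$, so their total length is at most $2^{1-j_k}T\le T/j_k$. Hence $\int_0^{t_{k+1}}\|w\|\le2TU_k/j_k$. Gronwall's lemma and (8) give the second bound. In particular, $\|d\|\le c\tau_k^\mu R_k$ in stage $k$.

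*Step two.* We introduce a scaling of the output space, which is used only in the analysis. For $r=1,\dots,\rho$ let $\Pi_r$ be the orthogonal projection onto $\mathcal U_r\cap\mathcal U_{r-1}^\perp$. Then $\sum_r\Pi_r=I$. The matrix $D_k=\sum_r\tau_k^{-r}\Pi_r$ is invertible, and

$$\|D_k\|\le c\tau_k^{-\rho},\qquad\|D_{k+1}D_k^{-1}\|\le2^\rho.\tag{12}$$

Since $\operatorname{im}CA^lE\subseteq\mathcal U_{l+1+\nu}$, we have $\Pi_rCA^lE=0$ for $l<r-1-\nu$. For $0\le s\le\tau_k$ this gives $\|\Pi_rC\mathrm e^{As}E\|\le c\tau_k^{\max\{0,r-1-\nu\}}\le c\tau_k^{r-1-\nu}$, and so

$$\|D_kC\mathrm e^{As}E\|\le c\tau_k^{-1-\nu}.\tag{13}$$

Define

$$G(t)=\sum_{l=0}^{N-1}CA^lB\frac{(T-t)^l}{l!},\qquad W_i=\beta_k\int_{I_i}G(t)\,\mathrm dt,\qquad W=[W_{P+1},\dots,W_{P+N}].$$

We claim that there are $k_0$ and $\gamma_0>0$, depending only on $A,B,C,T,N$, such that

$$\|\lambda^\top D_kW\|\ge\gamma_0\beta_k\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^p,\ k\ge k_0.\tag{14}$$

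The substitution $t=T-\tau_ks$ maps the slots $I_i$ to disjoint intervals $\tilde I_i\subset[0,1]$ that do not depend on $k$. Because $\Pi_rCA^lB=0$ for $l<r-1$, we have, uniformly on $[0,1]$ as $k\to\infty$,

$$\tau_kD_kG(T-\tau_ks)=\sum_{r,l}\tau_k^{l+1-r}\,\Pi_rCA^lB\frac{s^l}{l!}\ \longrightarrow\ \Gamma(s):=\sum_{r=1}^{\rho}\Pi_rCA^{r-1}B\frac{s^{r-1}}{(r-1)!}.$$

Thus $D_kW/\beta_k$ converges to $\bar W=[\int_{\tilde I_{P+1}}\Gamma,\dots,\int_{\tilde I_{P+N}}\Gamma]$.

Suppose $\lambda^\top\bar W=0$. Each entry of $\lambda^\top\Gamma$ is a polynomial of degree less than $N$ with a zero in each of $N$ disjoint intervals, so $\lambda^\top\Gamma\equiv0$. Therefore $\Pi_r\lambda$ is orthogonal to $\operatorname{im}CA^{r-1}B$. It is also orthogonal to $\mathcal U_{r-1}$, and hence to $\mathcal U_r$. As it lies in $\mathcal U_r$, it vanishes for every $r$, and $\lambda=0$. So $\bar W$ has full row rank, which proves (14).

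*Step three.* We show that there is a constant $c_1$ such that, with $\eta_k=c_12^{-ak}R_k$,

$$\Big\|D_k\Big(z(t')-z(t)-\int_t^{t'}Gw\Big)\Big\|\le\eta_k\qquad\text{for }t_k\le t\le t'\le t_{k+1},\tag{15}$$

$$\|D_k(\hat z_i-z(s_i))\|\le\eta_k\qquad\text{for }0\le i\le P.\tag{16}$$

For (15), integrate (10), multiply by $D_k$ and use (11)–(13). There are three contributions:

- The Taylor remainder $C\mathrm e^{A(T-\cdot)}B-G$ contributes at most $c\tau_k^{N+1-\rho}\beta_k\le c\tau_k\beta_k\le c2^{-ak}U_k/j_k$.
- The disturbance contributes at most $c\tau_k^{\mu-\nu}R_k\le c\tau_k^aR_k$.
- The term $\delta_1$ contributes at most $cL\tau_k^{a+1}$.

For (16), recall that $w=0$ on $J_i$. On the closure of $J_i$ the sampled signal equals

$$\phi(t)+\int_{s_i}^tC\mathrm e^{A(t-s)}\big(Ed(s)+\delta_1(s)\big)\,\mathrm ds+\delta_2(t),\qquad \phi(t):=C\mathrm e^{A(t-s_i)}x(s_i)-y_{\rm ref}(t).$$

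We have $\phi(T)=z(s_i)$ and $\|\phi^{(N)}\|\le cR_k$ on $[s_i,T]$. By the remainder formula for polynomial interpolation, the extrapolation of $\phi$ to $T$ has error at most $c\tau_k^NR_k$. After multiplication by $D_k$ this is at most $c\tau_k^aR_k$, since $N\ge\rho+a$.

By (12) and (13), the other two terms are also at most $c\tau_k^aR_k$ after multiplication by $D_k$. They enter $\hat z_i$ through Lagrange weights that do not depend on $k$. This proves (16).

*Step four.* We analyze one stage. The slots $I_i$ are equally spaced translates of each other, so $i\mapsto W_i$ is a polynomial of degree less than $N$. The only pulse between $s_{i-1}$ and $s_i$ is the one on $I_i$. In the notation of (C2), (15) and (16) give

$$\|D_k(\hat z_i-\hat z_{i-1}-b_\kappa W_i\mathbf e_\ell)\|\le3\eta_k,\qquad1\le i\le P.$$

The interpolation in (C2) reproduces $i\mapsto W_i\mathbf e_\ell$ exactly, and its weights do not depend on $k$. Furthermore, the $b_\kappa$ annihilate polynomials of degree less than $N$, so $\int_{t_k}^{s_P}Gw=0$. Consequently

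$$\|D_k(\hat W-W)\|\le c\eta_k,\qquad\|D_k(\hat z_P-z(t_k))\|\le2\eta_k.\tag{17}$$

If the stage is rejected, then $\int_{t_k}^{t_{k+1}}Gw=0$, and (15) gives $\|D_kz(t_{k+1})\|\le\|D_kz(t_k)\|+\eta_k$.

If it is accepted, then $\int_{t_k}^{t_{k+1}}Gw=Wv=(W-\hat W)v-\hat z_P$ with $\|v\|\le1$. Now (15) and (17) give $\|D_kz(t_{k+1})\|\le c\eta_k$.

Finally, the equation in (4) is equivalent to $D_k\hat Wv=-D_k\hat z_P$. For $k\ge k_0$, (14) and (17) show that $\min_{\|\lambda\|=1}\|\lambda^\top D_k\hat W\|\ge\gamma_0\beta_k-c\eta_k$. If this number exceeds $\|D_kz(t_k)\|+2\eta_k$, then (4) is solvable.

Set $Z_k=2^{ak}\|D_kz(t_k)\|$. By (12), there is a constant $c_2\ge1$ such that $Z_0\le c_2M$ and the following hold:

- **(a)** If stage $k$ is accepted, then $Z_{k+1}\le c_2R_k$.
- **(b)** If stage $k$ is rejected, then $Z_{k+1}\le c_2(Z_k+R_k)$.
- **(c)** If $k\ge k_0$ and $c_2(Z_k+R_k)<U_k$, then stage $k$ is accepted.

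*Step five.* We bound the gain of the law of fixed order. Here $U_k=j_k!$ and $R_k=M+(j_k-1)!$. Let $\Lambda=2c_2$, and define

$$Y_0=0,\qquad Y_j=\Lambda\big(Y_{j-1}+M+(j-1)!\big).$$

Induction on $k$, using (a) and (b), gives $Z_k+R_k\le Y_{j_k}$. Since $(i-1)!\,(j-i)!\le(j-1)!$,

$$Y_j=\sum_{i=1}^j\Lambda^{j-i+1}\big(M+(i-1)!\big)\le2\Lambda^jM+\Lambda\mathrm e^\Lambda(j-1)!.$$

Choose an integer $j_*\ge\max\{k_0+1,\Lambda^2\mathrm e^\Lambda\}$. Suppose that a stage $k$ with counter $j\ge j_*$ is rejected. Then $k\ge k_0$, and (c) gives $j!\le c_2Y_j\le\Lambda^{j+1}M+j!/2$. Hence

$$(j+1)!\le2(j+1)\Lambda^{j+1}M.$$

This can hold for only finitely many $j$, so only finitely many stages are rejected.

For $\varepsilon>0$ there is $c_\varepsilon$ with $2(j+1)\Lambda^{j+1}\le c_\varepsilon\big((j+1)!\big)^{\varepsilon/(1+\varepsilon)}$ for all $j$. It follows that

$$\sup_kU_k\le\max\{j_*!,\ (c_\varepsilon M)^{1+\varepsilon}\}.\tag{18}$$

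*Step six.* We show that the order-free law also rejects only finitely many stages. Suppose not. Then the counter takes every value, including arbitrarily large $j\ge\max\{2,\rho+a,k_0+1\}$ with $N(j)=N$. Let $k$ be the first stage with such a counter $j$.

By (11), $\|z(t_k)\|\le cR_{k-1}\le cMU_{k-1}$. By (5), $U_k=j2^{kj}U_{k-1}$. Together with (12) this yields

$$Z_k\le c\,2^{(\rho+a)k}MU_{k-1}\le cMU_k/j,\qquad R_k\le2MU_k/j.$$

As long as stages are accepted, the order, the counter, $U$ and $R$ stay fixed, and (a) bounds $Z$ by $2c_2MU_k/j$. At stage $k$ and after each such acceptance we therefore have $c_2(Z+R)\le c_3MU_k/j$, with $c_3$ independent of $j$ and $k$. If $j>c_3M$, then (c) shows inductively that all stages from $k$ on are accepted. This is a contradiction.

*Step seven.* We conclude for both laws. In stage $k$ we have $T-t>\tau_k/2$, so

$$\|u(t)\|\le(2/T)^a(T-t)^a\sup_kU_k.$$

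With (18) and Step six, this gives the asserted input bounds. By (11) and (8), $x$ and $\dot x$ are bounded, so $e$ extends continuously to $T$.

The order is eventually constant. Each $\hat z_i$ is then a combination of samples whose weights are independent of $k$ and sum to one. Hence $\hat z_i\to e(T)$ as $k\to\infty$. The entries of $\hat W$ are fixed combinations of the differences $\hat z_i-\hat z_{i-1}$, so $\hat W\to0$. All late stages are accepted, and (4) gives $\|\hat z_P\|\le\|\hat W\|$. Therefore $e(T)=0$. ∎

### Proof of Theorem 3.3

By minimality of $\nu$, there is a smallest $i\ge1$ with $\mathcal D_i\not\subseteq\mathcal U_{i+\nu-1}$. Choose $\lambda$ orthogonal to $\mathcal U_{i+\nu-1}$ but not to $\mathcal D_i$. Then $\lambda$ is orthogonal to $\mathcal D_{i-1}\subseteq\mathcal U_{i+\nu-2}$, and so $g^\top:=\lambda^\top CA^{i-1}E/(i-1)!\ne0$. For $0\le s\le\tau\le T$,

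$$\|\lambda^\top C\mathrm e^{As}E-s^{i-1}g^\top\|\le c\tau^i,\qquad\|\lambda^\top C\mathrm e^{As}B\|\le c\tau^{\max\{0,i+\nu-1\}}\le c\tau^{i+\nu-1}.\tag{19}$$

Let $\theta_k=4^{-k}T$, and let $z$ be the zero-effort miss. We construct the disturbance and the solution together, one interval at a time. Given both up to time $T-\theta_k$, choose $\varsigma_k\in\{-1,1\}$ with $\varsigma_k\lambda^\top z(T-\theta_k)\ge0$, and set

$$d(t)=\varsigma_kL(T-t)^\mu\frac g{\|g\|}\qquad\text{on }[T-\theta_k,T-\theta_{k+1}).$$

By causality, later choices do not affect the part already constructed. We obtain an admissible disturbance and a closed-loop solution for it, so $z(T)=e(T)=0$.

Multiply (10) by $\varsigma_k\lambda^\top$, with $w=u$ and $\delta_1=0$, and integrate over $[T-\theta_k,T]$. Whatever the later signs are, (19) gives

$$0\ge L\|g\|\frac{\theta_k^{i+\mu}-2\theta_{k+1}^{i+\mu}}{i+\mu}-cL\theta_k^{i+\mu+1}-c\,\theta_k^{i+\nu-1}\int_{T-\theta_k}^T\|u(t)\|\,\mathrm dt.$$

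Since $2\theta_{k+1}^{i+\mu}\le\theta_k^{i+\mu}/2$, this proves (9) for $\tau=\theta_k$ and large $k$. For $\theta_k\le\tau\le4\theta_k$ it follows, with a smaller $\gamma$, from monotonicity of the integral.

The left side of (9) tends to zero as $\tau\to0$, and it is $O(\tau^{a+1})$ if $u=O((T-t)^a)$. This gives the last two assertions. ∎

### Proof of Theorem 3.1

*Step one.* We establish existence of solutions, using [7, Thm. B.1] as in [9]. Let $F$ be defined on $\mathcal O\times\mathbb R^{q'}$, where $\mathcal O\subseteq[0,\infty)\times\mathbb R^n$ is relatively open and contains the initial point. Let $F$ be measurable in $t$, continuous in its other arguments and locally essentially bounded, and let $\mathbf T\in\mathcal T$. The cited theorem states that $\dot x=F(t,x,\mathbf T(x))$ has a solution, that every solution has a maximal extension, and that the graph of a maximal solution does not have compact closure in $\mathcal O$.

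At the start of a slot, the signal $w$ is known up to the end of that slot. Regarded as a given signal, it turns (1), (6) into such an equation on $\mathcal O=\{t<T,\ \|e_c\|<1\}$. Proceeding slot by slot, we obtain solutions and maximal extensions.

Let $x:[-\sigma,\omega)\to\mathbb R^n$, $\omega\le T$, be any maximal solution. If $\omega<T$, then $x$ is unbounded or $\sup\|e_c\|=1$, since otherwise the solution could be continued.

*Step two.* We show that $x$ and $w$ are bounded on $[0,\omega)$. Let $\psi=1/\varphi$ and $\delta=\psi e_c$. Then $\|\delta\|<\psi$ and, because $SB=I$,

$$\dot\delta=SAx+f(d,\mathbf T(x),u)+SEd-w.\tag{20}$$

Put $\tilde x=x-B\delta$, $\tilde A=(I-BS)A$ and $\tilde E=(I-BS)E$. The nonlinearity cancels:

$$\dot{\tilde x}=\tilde A\tilde x+Bw+\tilde Ed+\tilde AB\delta,\qquad e=C\tilde x-y_{\rm ref}+CB\delta.\tag{21}$$

We check that this linear system satisfies (7). Let $\mathcal B_l=\operatorname{im}[B,\dots,A^{l-1}B]$ and $\mathcal B_0=\{0\}$. Both $\tilde A-A$ and $\tilde E-E$ map into $\operatorname{im}B$, so induction on $l$ gives

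$$\operatorname{im}(\tilde A^lB-A^lB)\subseteq\mathcal B_l,\qquad\operatorname{im}(\tilde A^l\tilde E-A^lE)\subseteq\mathcal B_{l+1}.$$

Hence $\tilde{\mathcal U}_i=\mathcal U_i$ and $\tilde{\mathcal D}_i\subseteq\mathcal D_i+\mathcal U_i=\mathcal U_i$ for all $i$. Thus (21) has index $\rho$ and lag at most $0$.

If $\omega<T$, only finitely many slots have occurred. Then $w$ is bounded, and by (21) so are $\tilde x$ and $x$.

If $\omega=T$, apply Theorem 3.2 ii) to (21) with $a=\mu=L_0=0$, $\delta_1=\tilde AB\delta$ and $\delta_2=CB\delta$. These perturbations are admissible for large $L$, because $\psi(t)\le\rho!\,(T-t)^\rho$. We conclude that $w$ and $x$ are bounded and that $e(t)\to0$ as $t\to T$.

*Step three.* We show that $\sup\|e_c\|<1$, by the barrier argument of [2]. By Step two and Definition 2.2, $(d,\mathbf T(x))$ takes values in a compact set $\mathcal K$ almost everywhere on $[0,\omega)$. Let $\chi$ be the corresponding function from Definition 2.1. From (20),

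$$\psi\dot e_c=-\dot\psi e_c+SAx+f(d,\mathbf T(x),u)+SEd-w.$$

The terms on the right other than $f$ have a sum of norm at most some $c_4$. Taking $v=-e_c$ in the definition of $\chi$, we obtain, almost everywhere on the set where $\|e_c\|\ge\vartheta$,

$$\tfrac12\psi\,\tfrac{\mathrm d}{\mathrm dt}\|e_c\|^2\le c_4-\chi\Big(\Theta\Big(\frac1{1-\|e_c\|^2}\Big)\Big).$$

The function $\chi$ is continuous and unbounded from above, and $\Theta$ takes every real value at arbitrarily large arguments. Hence there are $\vartheta<\vartheta_1<\vartheta_2<1$ such that the right side is negative whenever $\|e_c\|\in[\vartheta_1,\vartheta_2]$. Since $e_c(0)=0$, the norm of $e_c$ cannot cross this interval.

So $\|e_c\|\le\vartheta_2$, and $u$ is bounded. Step one now gives $\omega=T$, and Step two gives $e(t)\to0$. This proves i).

*Step four.* We prove ii). Suppose first that $\mathcal U_n\ne\mathbb R^p$. Take $d=0$ and a nonzero $\lambda\perp\mathcal U_n$. By the Cayley–Hamilton theorem, $\lambda^\top y(t)=\lambda^\top C\mathrm e^{At}x(0)$ for every input. As $\lambda^\top C\ne0$, some initial value gives $\lambda^\top e(T)\ne0$.

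Otherwise the system is output controllable with $\nu\ge1$. Suppose that a causal law achieves (3) for some fixed $x^0$ and all $d$ with $\|d\|_\infty\le L$. Along each solution, $x$ solves (2) with the bounded, causally generated input $f(d,\mathbf T(x),u)$. The proof of Theorem 3.3 with $\mu=0$ applies to this input and yields (9). The right side of (9) does not tend to zero as $\tau\to0$, which contradicts boundedness. ∎
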